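\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\title{Distributed Task Management under Proportional Allocation: The Exact Price of No-Regret Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish fog nodes that share tasks by proportional allocation can adapt their requests with no-regret bandit strategies. With several tasks, such play need not approach a Nash equilibrium, so the classical guarantee of $3/4$ of the optimal welfare does not apply. We determine the guarantee that replaces it. For concave rewards that are additive over tasks, no-regret learning always achieves the fraction $(9-\sqrt{17})/8\approx0.6096$ of the optimal welfare, and this constant is best possible. The published bounds were $1/2$ and $3/4$. We also solve three neighboring cases. As nodes become small, the guarantee tends to $3/4$, although Nash equilibria become fully efficient. For subadditive concave rewards, it is exactly $1/2$. For arbitrary concave rewards on $M$ tasks, it is $1/(M+1)+\mathcal{O}(M^{-3})$. In particular, the constant efficiency bound of Johari and Tsitsiklis for networks does not survive learning. All worst cases are realized by no-regret strategies with noisy bandit feedback.
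\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{F}{og} computing relies on devices that belong to different owners, know little about each other, and pursue their own interests. Proportional allocation suits this environment. Each node submits one request per task, pays for its requests, and receives a share of each task proportional to its request. The same rule, known as the Kelly mechanism, is a standard model of bandwidth sharing \cite{kelly}.

Cheng and Maghsudi \cite{cheng} study this rule for risk-averse fog nodes that serve several tasks and observe only a noisy value of their total utility. Their aim is an efficient allocation reached by no-regret learning. The natural argument has two steps. No-regret play converges to a Nash equilibrium in socially concave games \cite{evendar}, and pure Nash equilibria of proportional allocation achieve $3/4$ of the optimal welfare \cite{johari}.

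The first step can fail once there are several tasks. A node may earn more on one task than any fixed request would, and waste the surplus on another task without having any regret overall. This already happens with two nodes, two tasks, and linear rewards (\textbf{Section~\ref{sec:g1}}). The efficiency of learning must therefore be studied directly: which fraction of the optimal welfare is guaranteed if we know only that no node has regret?

We answer this question. \textbf{Table~\ref{tab:res}} collects the results, and the contributions are as follows:
\begin{itemize}
\item Our main result is that, for additive concave rewards, the guaranteed fraction is exactly
\begin{gather*}
\eta=\frac{9-\sqrt{17}}{8}\approx 0.6096 .
\end{gather*}
Equivalently, the price of anarchy of coarse correlated equilibria is $(9+\sqrt{17})/8$. The proof uses a deviation that targets a mixture of a node's optimal share and its own average share.
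\item If no node can use more than a fraction $\beta$ of any task, the guarantee tends to exactly $3/4$ as $\beta\to0$. Thus a dense network removes the inefficiency of Nash equilibria, but not that of learning.
\item If tasks are coupled, the guarantee is exactly $1/2$ for subadditive concave rewards. For general concave rewards, the price of anarchy is $M+1-\mathcal{O}(1/M)$. Three users on a single route of $M$ links suffice for this loss.
\item Every guarantee holds at a finite horizon, with an error linear in the regrets. Every matching example can be generated by no-regret bandit strategies.
\end{itemize}

\begin{table}[!t]
\centering
\caption{Guaranteed fraction of the optimal welfare}
\label{tab:res}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
 & Pure Nash & \multicolumn{2}{c}{No-regret learning}\\
Concave rewards & equilibria & From \cite{johari,cst} & This paper\\
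\midrule
Small nodes, $\beta\to0$ & $1$ & $\geq1/2$ & $3/4$\\
Additive & $3/4$ & $[1/2,3/4]$ & $(9-\sqrt{17})/8$\\
Subadditive & $3/4$ & $[1/2,3/4]$ & $1/2$\\
General & $3/4$ & $\leq3/4$ & $\frac{1}{M+1}+\mathcal{O}(M^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Section~\ref{sec:rel}} reviews earlier results. \textbf{Sections~\ref{sec:model}} and \textbf{\ref{sec:pf}} set up the model and the efficiency measure. \textbf{Section~\ref{sec:add}} treats additive rewards, and \textbf{Section~\ref{sec:coupled}} treats coupled tasks. \textbf{Section~\ref{sec:ex}} works through two games, and \textbf{Section~\ref{sec:con}} states what remains open. The proofs are in the Appendix.

\section{Related Work}
\label{sec:rel}
One line of work bounds the welfare of proportional allocation. Kelly \cite{kelly} shows that price-taking users reach the optimum. Johari and Tsitsiklis \cite{johari} prove the tight bound $3/4$ for pure Nash equilibria, also for networks and concave rewards over several resources. For no-regret outcomes, Syrgkanis and Tardos \cite{st} obtain $2-\sqrt3$. Caragiannis and Voudouris \cite{cv} improve this to $1/2$ for one resource, show that their form of argument cannot exceed $1/2$, and ask for the tight constant. \textit{Caragiannis et al.} \cite{cfs} improve the efficiency of Nash equilibria by changing the mechanism.

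The closest work is by \textit{Christodoulou et al.} \cite{cst}. They prove the bound $1/2$ for coarse correlated equilibria with several resources and subadditive rewards. To our knowledge, this is still the best published guarantee for additive concave rewards on several resources. Their matching example uses discontinuous, non-concave rewards. For concave rewards, they exhibit a loss of $\sqrt M/2$ under incomplete information. Our losses occur with concave rewards and complete information.

A second line studies convergence. \textit{Even-Dar et al.} \cite{evendar} introduce socially concave games, which include proportional allocation of one resource with linear rewards. Reference \cite{cheng} applies this notion to fog computing and proposes two bandit strategies. \textit{Ben Mazziane et al.} \cite{mazziane} prove convergence of particular dynamics for logarithmic rewards.

Bounding welfare without convergence goes back to \cite{blum,rough}, and we borrow several ideas from that literature. Deviating to the optimal share times an expected price is the method of \cite{cv}. Nadav and Roughgarden \cite{nadav} show that smoothness arguments are governed by the sum of the regrets, which guides our symmetric examples. Confronting a node that needs every resource with a high bid on a random one comes from \cite{hassidim,cst}. The new ingredients are the deviation inequality of \textbf{Proposition~\ref{prop:dev}} and constructions that generate negative regret at the best possible rate.

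\section{System Model}
\label{sec:model}
There are nodes $\mathcal K=\{1,\dots,K\}$ and tasks $\mathcal M=\{1,\dots,M\}$. Node $k$ submits a request vector $\bs x_k\in\mathbb R_+^M$, and $\bs X=(\bs x_1,\dots,\bs x_K)$ is the profile. The total request on task $m$ and the share of node $k$ are
\begin{gather}
s_m=\sum_{i\in\mathcal K}x_{i,m},\qquad a_{k,m}=\frac{x_{k,m}}{s_m},
\end{gather}
with the convention $0/0=0$ throughout. The utility of node $k$ is
\begin{gather}
u_k(\bs x_k,\bs X_{-k})=\Phi_k(\bs a_k)-\sum_{m\in\mathcal M}x_{k,m}.
\label{eq:util}
\end{gather}
The reward $\Phi_k:[0,1]^M\to\mathbb R_+$ is always continuous, concave, and nondecreasing, with $\Phi_k(\bs0)=0$. We distinguish three subclasses.
\begin{itemize}
\item A reward is \emph{additive} if $\Phi_k(\bs a_k)=\sum_m\varphi_{k,m}(a_{k,m})$, where each $\varphi_{k,m}$ is a reward for a single task.
\item It is \emph{$\beta$-small} if it is additive and each $\varphi_{k,m}$ is constant on $[\beta,1]$.
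\item It is \emph{subadditive} if $\Phi_k(\bs a+\bs b)\le\Phi_k(\bs a)+\Phi_k(\bs b)$ whenever $\bs a,\bs b,\bs a+\bs b\in[0,1]^M$. Additive rewards are subadditive.
\end{itemize}
As in \cite{johari,cv,cst}, costs are treated as transfers, so the welfare is $W(\bs X)=\sum_k\Phi_k(\bs a_k)$. The optimal welfare is
\begin{gather}
W^*=\max\Big\{\sum_k\Phi_k(\bs o_k):\bs o_k\ge\bs0,\ \sum_k\bs o_k\le\bs1\Big\}.
\end{gather}
We assume $W^*>0$ and write $(\bs o_k)$ for a maximizer.

\begin{remark}
The objective in \cite{cheng} has the additive rewards $\rho_{k,m}(1-e^{-a/\rho_{k,m}})$ and the linear terms $\epsilon_{k,m}s_m-\kappa_{k,m}x_{k,m}$. The part of these terms that depends on other nodes cancels in the regret. If the net unit cost $\kappa_{k,m}-\epsilon_{k,m}$ is positive and independent of $k$, rescaling the requests gives \eqref{eq:util}. \textbf{Remark~\ref{rem:het}} covers unequal costs.

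A cap on requests changes nothing, provided a maximal request costs at least $\Phi_k(\bs1)$. Larger requests are then dominated by requesting nothing. Each of our examples fits under such a cap after scaling all rewards and requests by a common factor.
\end{remark}

\section{Problem Formulation}
\label{sec:pf}
The nodes move simultaneously in rounds $t=1,\dots,T$, and they know $T$. After round $t$, node $k$ observes only $\tilde u_k^t=u_k(\bs X^t)+N_k^t$. Given the past and all current choices, the noise has mean zero and uniformly bounded variance. The regret against the best fixed request vector is
\begin{gather}
R_k^T=\E\Big[\sup_{\bs z\ge\bs0}\sum_{t=1}^T\big(u_k(\bs z,\bs X_{-k}^t)-u_k(\bs X^t)\big)\Big].
\label{eq:reg}
\end{gather}
A strategy is \emph{no-regret} if $R_k^T\le o(T)$ uniformly over the behavior of the other nodes. We compare $W^*$ with
\begin{gather*}
\overline W^T=\frac1T\sum_{t=1}^T\E\,W(\bs X^t).
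\end{gather*}

\subsection{Task Allocation Game}
Let $\mu$ be a distribution of profiles with finite mean. Write $W(\mu)=\E_\mu W(\bs X)$ and
\begin{gather}
r_k(\mu)=\sup_{\bs z\ge\bs0}\E_\mu\big[u_k(\bs z,\bs X_{-k})-u_k(\bs X)\big].
\end{gather}
This regret can be negative. Let $r(\mu)=\sum_kr_k(\mu)$.

\begin{definition}[Coarse Correlated Equilibrium \cite{moulin}]
The distribution $\mu$ is a coarse correlated equilibrium (CCE) if $r_k(\mu)\le0$ for every $k$. A pure Nash equilibrium is a CCE supported on one profile.
\end{definition}

\begin{definition}[Efficiency]
The efficiency of $\mu$ is $W(\mu)/W^*$. The efficiency of a class of games is the infimum of this ratio over its games and their CCEs. Its reciprocal is the price of anarchy.
\end{definition}

\subsection{From Equilibria to Bandit Strategies}
The next proposition translates our results about distributions into results about learning. Its second part adapts a known idea to noisy bandit feedback: follow a schedule until regret is detected (see, e.g., \cite{monnot}).

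\begin{proposition}
\label{prop:learn}
Fix a game.
\begin{itemize}
\item[(i)] Suppose $W(\mu)\ge\alpha W^*-\lambda r(\mu)$ for all $\mu$. Then any strategies satisfy
$\overline W^T\ge\alpha W^*-\frac\lambda T\sum_kR_k^T$.
\item[(ii)] Suppose $\mu$ is a CCE that is uniform on a finite list of profiles. Then there are no-regret bandit strategies whose joint play satisfies $\overline W^T\to W(\mu)$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:learn}.
\end{proof}
Every CCE constructed in this paper has the form required in (ii).

\section{Efficiency of No-Regret Bandit Strategies}
\label{sec:add}
\subsection{Additive Rewards}
Define
\begin{gather}
\theta=\frac{7-\sqrt{17}}8,\qquad\sigma=\frac{\sqrt{17}-1}8 .
\end{gather}
Then $1/3<\theta<1/2$, and
\begin{gather}
\theta+\sigma=\tfrac34,\qquad4\theta^2-7\theta+2=0,\label{eq:id1}\\
\eta=\frac\sigma{1-\theta},\qquad4(1-\eta)^2=\eta .\label{eq:id2}
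\end{gather}

The deviations in \cite{cv,cst} aim only at the optimal share. They give no credit to a node that currently holds a share but receives nothing in the optimum. We spend the fraction $\theta$ of the expected total request on the current average shares, and the rest on the optimal shares. The following inequality measures what this buys. It allows arbitrary dependence between a node's share and the total request.

\begin{proposition}
\label{prop:dev}
Let $s\ge0$ and $a\in[0,1]$ be random variables. Let $P>0$ satisfy $\E s\le P$, and let $o\in[0,1]$. Set
\begin{gather}
z=P\big(\theta\,\E a+(1-\theta)o\big),\qquad d=\frac z{z+s(1-a)} .
\label{eq:dev}
\end{gather}
Then every single-task reward $\varphi$ satisfies
\begin{gather}
\E\varphi(d)\ge\theta\,\E\varphi(a)+\sigma\varphi(o).
\label{eq:key}
\end{gather}
\end{proposition}
\begin{proof}
See Appendix \ref{app:dev}.
\end{proof}

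Here $s(1-a)$ is the total request of the other nodes, so $d$ is the share obtained by always requesting $z$. Two situations determine the constants.

First, let $s=P$, $a=0$, $o=1$, and let $\varphi$ be linear. Then $d=(1-\theta)/(2-\theta)=\sigma$, so \eqref{eq:key} is an equality. Second, let $a=o$ be small, let $\varphi=\min\{\cdot,o\}$, and let $s$ equal $0$ or $2P$ with equal probability. The fixed request then recovers about $3/4=\theta+\sigma$ of the reward. Our worst-case game combines these two situations.

\begin{proposition}[Main Result]
\label{prop:main}
For additive rewards, every distribution $\mu$ satisfies
\begin{gather}
W(\mu)\ge\frac{9-\sqrt{17}}8\,W^*-\frac{\sqrt{17}-1}2\,r(\mu).
\label{eq:main}
\end{gather}
Conversely, for each $K\ge4$, some additive game with $K$ nodes and $K+1$ tasks has a CCE of efficiency $\eta+\mathcal O(1/K)$. Hence the efficiency of the additive class is exactly $\eta=(9-\sqrt{17})/8$.
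\end{proposition}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By \textbf{Proposition~\ref{prop:learn}}, $\eta$ is the largest constant for which
\begin{gather*}
\liminf_{T\to\infty}\overline W^T\ge\eta W^*
\end{gather*}
holds for all additive games and all no-regret bandit strategies. The nodes may use different strategies, and the rewards need not be Lipschitz or differentiable. A regret bound of order $T^{3/4}$, as stated in \cite{cheng} for bandit gradient ascent, gives an error of order $T^{-1/4}$.

\begin{remark}
\label{rem:het}
Suppose the unit costs vary across nodes within $[1,\chi]$. Replace $z$ by $z/\chi$ in the proof of \eqref{eq:main}. By concavity, this retains at least the fraction $1/\chi$ of the right side of \eqref{eq:key}. The deviations cost no more than before, and the actual play costs no less. Thus every CCE has efficiency at least $\sigma/(\chi-\theta)$.
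\end{remark}

\subsection{Small Nodes}
In a dense network, each node can process only a small part of a task. One might then expect full efficiency, as for price-taking users \cite{kelly} and in several large markets \cite{large}. This holds for Nash equilibria but fails for learning.

\begin{proposition}
\label{prop:small}
Let $0<\beta\le1$. For $\beta$-small rewards, every pure Nash equilibrium has efficiency at least $1/(1+\beta)$, and every $\mu$ satisfies
\begin{gather}
W(\mu)\ge\frac{3-\beta}4\,W^*-r(\mu).
\end{gather}
The efficiency of the $\beta$-small class is at most $3/4$. Hence it tends to $3/4$ as $\beta\to0$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:small}.
\end{proof}

\section{Learning with Coupled Tasks}
\label{sec:coupled}
The reward from one task may depend on the shares of other tasks. Pure Nash equilibria keep the guarantee $3/4$ under any concave coupling \cite{johari}. For learning, the form of the coupling matters. We first show that the bound of \cite{cst} remains tight when rewards are required to be concave.

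\begin{proposition}
\label{prop:sub}
For subadditive concave rewards, $W(\mu)\ge W^*/2-r(\mu)$ for every $\mu$ \cite{cst}. The efficiency of this class is exactly $1/2$, even with two nodes.
\end{proposition}
\begin{proof}
See Appendix \ref{app:sub}.
\end{proof}

Next, suppose that a job needs equal shares of all $M$ tasks, so that the reward is proportional to $\min_ma_{k,m}$. This is also the network game of \cite{johari} for users who share one route of $M$ links.

\begin{proposition}
\label{prop:gen}
For arbitrary concave rewards on $M$ tasks, every $\mu$ satisfies
\begin{gather}
W(\mu)\ge\frac{W^*}{M+1}-r(\mu).
\label{eq:gen}
\end{gather}
For $M\ge2$, the efficiency of this class is at most $\frac1{M+1}+\frac2{M^3}$. This holds even for three nodes whose rewards are multiples of $\min_ma_{k,m}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:gen}.
\end{proof}

\section{Worst-Case Analysis}
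\label{sec:ex}
Game I shows why a game with several tasks cannot be analyzed one task at a time. Game II attains the constant of the main result in the limit.

\subsection{Game I}
\label{sec:g1}
\subsubsection{Model Parameters}
There are two nodes and two tasks. Node $k$ has reward $a$ on task $k$ and $a/100$ on the other task. The nodes alternate between two profiles. In the first, each requests $1/100$ on its own task and nothing on the other. In the second, each requests $3/16$ on its own task and $1/8$ on the other.

\subsubsection{Results and Discussion}
Each node has average utility at least
\begin{gather*}
\tfrac12\big(1-\tfrac1{100}\big)+\tfrac12\big(\tfrac35-\tfrac5{16}\big)=0.63875 .
\end{gather*}
A fixed request vector earns at most
\begin{gather*}
\frac1{100}+\frac12+\max_{z\ge0}\Big\{\frac{z}{2(z+1/8)}-z\Big\}=0.635 .
\end{gather*}
Thus both regrets are negative. The efficiency is $0.802$. At the unique pure Nash equilibrium, each node holds $100/101$ of its own task, and the efficiency exceeds $0.99$.

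Each task alone is a linear allocation game of the kind treated in \cite{evendar}. Each total utility is concave in the node's own requests and convex in those of the other node. Reference \cite{cheng} deduces social concavity from these two properties, but they do not force no-regret play to converge. The definition in \cite{evendar} requires one jointly concave weighted sum of utilities, and here the two tasks need different weights.

\subsection{Game II}
\label{sec:g2}
\subsubsection{Model Parameters}
There are $K\ge4$ nodes, $K$ individual tasks, and one common task. Put
\begin{gather}
v=\frac{K-1}{K-2}\,\eta^2,\qquad V=\frac{K-1}{K-3}\,\eta .
\label{eq:vV}
\end{gather}
Node $k$ has reward $a$ on task $k$, reward $va$ on each other individual task, and reward $V\min\{Ka,1\}$ on the common task.

It requests nothing on task $k$ and $\eta^2/(K-1)$ on each other individual task. On the common task, either all nodes request $\frac{KV}{2(K-1)}$ or all request $\frac{V}{2(K-1)}$, with equal probability.

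\subsubsection{Results and Discussion}
Every node ignores the task at which it is best, which causes regret $\eta/4$. On the common task, it follows the fluctuating price and beats every fixed request by at least $\eta/4$. Appendix \ref{app:main} verifies both claims. The play is therefore a CCE, with efficiency
\begin{gather}
\frac{v+V}{1+V}\ \longrightarrow\ \frac{\eta^2+\eta}{1+\eta}=\eta .
\label{eq:ratio}
\end{gather}
For $K=6$, $10$, and $100$, the efficiency is below $0.735$, $0.674$, and $0.615$, respectively. Six nodes already break the Nash guarantee.

\section{Conclusion}
\label{sec:con}
We determined the welfare that no-regret learning guarantees under proportional allocation of many tasks. It is $(9-\sqrt{17})/8$ of the optimum for additive concave rewards, $3/4$ in the limit of small nodes, $1/2$ for subadditive concave rewards, and about $1/(M+1)$ in general. None of these guarantees requires convergence.

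The matching examples range over all concave rewards and all no-regret strategies, and their strategies are tailored to the game. The exponential rewards and the particular algorithms of \cite{cheng} may do better. The additive examples also use the fact that regret is measured on the total utility. We do not determine the exact constant when regret vanishes on each task separately, which is the single-resource question of \cite{cv}. Concave submodular rewards, whose efficiency lies between $1/2$ and $\eta$, are another natural next case.

\section{Appendix}
\subsection{Auxiliary Results}
Differentiation gives
\begin{gather}
\sup_{z\ge0}\Big\{\frac{bz}{z+y}-cz\Big\}=\big(\sqrt b-\sqrt{cy}\big)^2
\label{eq:br}
\end{gather}
whenever $c>0$ and $0\le cy\le b$.

\begin{lemma}
\label{lem:sum}
Let $\bs X\sim\mu$, and let $\bs z_1,\dots,\bs z_K$ be request vectors with finite mean that are independent of $\bs X$. Let $\bs d_k$ be the share vector of node $k$ in $(\bs z_k,\bs X_{-k})$. Then
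\begin{gather*}
W(\mu)+r(\mu)\ge\sum_k\E\Phi_k(\bs d_k)+\sum_m\E\Big[s_m-\sum_kz_{k,m}\Big].
\end{gather*}
\end{lemma}
\begin{proof}
Sum $\E u_k(\bs X)+r_k(\mu)\ge\E u_k(\bs z_k,\bs X_{-k})$ over $k$, and use $\sum_ku_k(\bs X)=W(\bs X)-\sum_ms_m$.
\end{proof}

\begin{lemma}
\label{lem:common}
Consider an additive game with $K\ge4$ nodes and a distribution $\mu$ with $r_k(\mu)\le R$ for all $k$, where $R>0$. Put
\begin{gather*}
V=\frac{4(K-1)}{K-3}R,\qquad h=\frac{KV}{2(K-1)} .
\end{gather*}
Add a task on which every node has reward $V\min\{Ka,1\}$. According to an independent fair coin, let all nodes request $h$ or all request $h/K$ on it. The resulting distribution is a CCE, and both $W(\mu)$ and $W^*$ increase by $KV$.
\end{lemma}
\begin{proof}
Each node receives the share $1/K$ and the maximal reward $V$ on the new task. This proves the claim about welfare. The node's expected cost there is $\frac{(K+1)V}{4(K-1)}$. A fixed request $z$ yields expected utility at most
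\begin{gather*}
\frac V2+\frac V2\cdot\frac{Kz}{(K-1)h}-z=\frac V2 .
\end{gather*}
The regret on the new task is therefore at most
\begin{gather*}
\frac V2-V+\frac{(K+1)V}{4(K-1)}=-\frac{(K-3)V}{4(K-1)}=-R .
\end{gather*}
The supremum defining $r_k$ separates over tasks, so the total regret is at most zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:learn}}
\label{app:learn}
For (i), apply the assumed inequality to the empirical distribution of $\bs X^1,\dots,\bs X^T$ and take expectations.

For (ii), scale the game so that all rewards and all requests in the list are at most $1$. Only comparators in $[0,1]^M$ then matter in \eqref{eq:reg}. Let $\ell$ be the length of the list, and call its periodic repetition the schedule. Put
\begin{gather*}
g=\lceil\ln T\rceil,\quad\mathcal G=\{0,\tfrac1g,\dots,1\}^M,\quad\gamma=T^{-1/3}.
\end{gather*}
Each node runs \textbf{Algorithm~\ref{alg:st}}. Below, hidden constants depend on the game, the list, and the noise bound. The notation $\tilde{\mathcal O}$ also hides powers of $\ln T$, including $|\mathcal G|$.

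\begin{algorithm}[!ht]
\caption{Schedule and Test, for node $k$}
\label{alg:st}
\begin{algorithmic}[1]
\STATE Start in Phase I, with $\bs q$ uniform on $\mathcal G$.
\FOR{$t=1,\dots,T$}
\STATE With probability $\gamma$, explore a uniform point of $\mathcal G$. Otherwise follow the schedule (Phase I) or sample from $\bs q$ (Phase II).
\STATE Observe $\tilde u_k^t$. Set $\hat u^t(\bs z)=|\mathcal G|\tilde u_k^t/\gamma$ if $\bs z$ was explored in this round, and $\hat u^t(\bs z)=0$ otherwise.
\STATE In Phase II, replace $\bs q$ by the Euclidean projection of $\bs q+T^{-2/3}\hat u^t$ onto the simplex.
\STATE Enter Phase II permanently if
\[\max_{\bs z\in\mathcal G}\sum_{i\le t}\big(\hat u^i(\bs z)-\tilde u_k^i\big)>T^{3/4}.\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Estimation error.} The terms $\hat u^t(\bs z)-u_k(\bs z,\bs X_{-k}^t)$ are martingale differences with variance $\mathcal O(|\mathcal G|/\gamma)$. Define
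\begin{align*}
\mathcal E_k={}&\max_{t\le T,\,\bs z\in\mathcal G}\Big|\sum_{i\le t}\big(\hat u^i(\bs z)-u_k(\bs z,\bs X_{-k}^i)\big)\Big|\\
&+\max_{t\le T}\Big|\sum_{i\le t}N_k^i\Big| .
\end{align*}
Doob's $L^2$ inequality gives $\E\mathcal E_k=\tilde{\mathcal O}(T^{2/3})$.

\emph{Regret against arbitrary opponents.} By the stopping rule, the regret against $\mathcal G$ in Phase I is at most $T^{3/4}+\mathcal E_k+\mathcal O(1)$. For the rounds of Phase II, the projected gradient bound \cite{zinkevich} gives
\begin{gather*}
\max_{\bs z\in\mathcal G}\sum_t\big(\hat u^t(\bs z)-\langle\bs q^t,\hat u^t\rangle\big)\le T^{2/3}+\frac{\sum_t\|\hat u^t\|^2}{2T^{2/3}} .
\end{gather*}
The right side has expectation $\tilde{\mathcal O}(T^{2/3})$, since $\E\|\hat u^t\|^2=\mathcal O(|\mathcal G|^2/\gamma)$. Replacing $\hat u^t(\bs z)$ by the true utility changes the left side by at most $2\mathcal E_k$. In each such round, the conditional means of $\langle\bs q^t,\hat u^t\rangle$ and $u_k(\bs X^t)$ differ by $\mathcal O(\gamma)$.

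Finally, rounding a comparator up to $\mathcal G$ does not reduce its reward and adds at most $M/g$ to its cost. Altogether, $R_k^T\le\mathcal O(T^{3/4})+MT/g=o(T)$.

\emph{Joint play.} Let $Z$ count the rounds in which some node explores, so $\E Z\le KT^{2/3}$. Each full period of the schedule has nonpositive regret against every fixed request. Until the first switch, every true cumulative regret against $\mathcal G$ is therefore at most $\mathcal O(\ell+Z)$. A switch requires
\begin{gather*}
\mathcal O(\ell+Z)+\max_k\mathcal E_k>T^{3/4},
\end{gather*}
which has probability $o(1)$ by Markov's inequality. If nobody switches, play follows the schedule in all but $Z$ rounds. Welfare is bounded, so $\overline W^T\to W(\mu)$.

\subsection{Proof of Proposition \ref{prop:dev}}
\label{app:dev}
\emph{Step 1: Reduction to two cases.} Dividing $s$ and $z$ by $P$, we may assume $P=1$. The piecewise linear interpolants of $\varphi$ converge uniformly, and each is a nonnegative combination of functions $\min\{\cdot,\tau\}$ with $0<\tau\le1$. Since $z$ does not depend on $\varphi$, it suffices to treat $\varphi=\min\{\cdot,\tau\}$.

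Replace $a$ by $\min\{a,\tau\}$ and $o$ by $\min\{o,\tau\}$, keeping $s$ fixed. This preserves the right side of \eqref{eq:key} and does not increase $d$. So assume $a,o\le\tau$.

For each $y\ge0$, the map $z\mapsto z/(z+y)$ is concave on $[0,\infty)$. Thus the left side of \eqref{eq:key} is concave in $o\in[0,\tau]$, while the right side is affine. It remains to treat $o=\tau$ and $o=0$.

Write $\E a=\tau(1-e)$ with $e\in[0,1]$, and $z=\tau w$. The claim becomes
\begin{gather}
\E\min\{d,\tau\}\ge\tau(1-c),
\label{eq:goal}
\end{gather}
where
\begin{align*}
&\text{Case A }(o=\tau):&&w=1-\theta e,&&c=\tfrac14+\theta e,\\
&\text{Case B }(o=0):&&w=\theta(1-e),&&c=1-w .
\end{align*}
In both cases $c\ge1/4$. If $w=0$, then $c=1$ and the claim is trivial, so let $w>0$.

Let $H=\{d<\tau\}$ and $p=\Pr(H)$. If $p\le c$, then \eqref{eq:goal} holds. Otherwise, put
\begin{gather*}
b=1-c/p\in(0,3/4].
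\end{gather*}
The left side of \eqref{eq:goal} equals $(1-p)\tau+p\,\E[d\mid H]$. It therefore suffices to prove
\begin{gather}
\E[d\mid H]\ge\tau b .
\label{eq:goal2}
\end{gather}

\emph{Step 2: Reduction to a scalar inequality.} Define
\begin{gather*}
J(y)=\begin{cases}y/2,&0\le y\le1,\\ y^2/(1+y^2),&y\ge1 .\end{cases}
\end{gather*}
The two pieces have the same value and slope at $1$. The function $J$ is increasing and concave, and $J(y)\ge y^2/(1+y^2)$ for all $y\ge0$. With $Y=\sqrt{s(1-a)/z}$, we have $1-d=Y^2/(1+Y^2)$. Jensen's inequality gives
\begin{gather}
\E[d\mid H]\ge1-J\big(\E[Y\mid H]\big).
\label{eq:jensen}
\end{gather}
Since $\tau-a\ge0$ and $\E[\tau-a]=\tau e$,
\begin{gather*}
\E[(1-a)\bs1_H]\le(1-\tau)p+\tau e .
\end{gather*}
By the Cauchy--Schwarz inequality and $\E s\le1$,
\begin{gather}
\E[Y\mid H]^2\le\frac{(1-\tau)p+\tau e}{\tau wp^2}.
\label{eq:cs}
\end{gather}
For $0<x\le1$, let
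\begin{gather*}
\Psi(x)=\big(J^{-1}(1-x)\big)^2=\begin{cases}1/x-1,&x\le1/2,\\4(1-x)^2,&x\ge1/2 .\end{cases}
\end{gather*}
By \eqref{eq:jensen} and \eqref{eq:cs}, inequality \eqref{eq:goal2} follows from
\begin{gather}
(1-\tau)\frac1{wp}+\tau\frac e{wp^2}\le\tau\Psi(\tau b).
\label{eq:scalar}
\end{gather}

\emph{Step 3: Elimination of $\tau$.} The function $\Psi(x)-1/x$ is nonincreasing on $(0,3/4]$. It is constant up to $1/2$. On $[1/2,3/4]$, its derivative is $x^{-2}\big(1-8x^2(1-x)\big)$. This is nonpositive, because $8x^2(1-x)$ first increases and then decreases there, with endpoint values $1$ and $9/8$. Comparing $x=\tau b$ with $x=b$ gives
\begin{gather*}
\tau\Psi(\tau b)\ge\frac{1-\tau}b+\tau\Psi(b).
\end{gather*}
Hence \eqref{eq:scalar} holds if $b\le wp$ and $e/(wp^2)\le\Psi(b)$. The first condition is equivalent to
\begin{gather}
wp^2\ge p-c .
\label{eq:c1}
\end{gather}
The second is equivalent to $J(\sqrt{e/w}/p)\le c/p$. Concavity and $J(0)=0$ give $J(y/p)\le J(y)/p$. So the second condition follows from
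\begin{gather}
J\big(\sqrt{e/w}\big)\le c .
\label{eq:c2}
\end{gather}

\emph{Step 4: Case A.} Inequality \eqref{eq:c1} holds because
\begin{gather*}
wp^2\ge p^2-\theta e\ge p-\tfrac14-\theta e .
\end{gather*}
For \eqref{eq:c2}, first let $e\le w$. Then $w=1-\theta e\ge1-\theta w$, so $w\ge1/(1+\theta)$. Using $\theta\ge1/3$,
\begin{gather*}
J\big(\sqrt{e/w}\big)^2=\frac e{4w}\le\frac{(1+\theta)e}4\le\theta e\le\big(\tfrac14+\theta e\big)^2 .
\end{gather*}
If $e\ge w$, the left side of \eqref{eq:c2} is $e/(w+e)$. By \eqref{eq:id1},
\begin{align*}
c(w+e)-e&=\tfrac14-\tfrac34(1-\theta)e+\theta(1-\theta)e^2\\
&=(1-e)\big(\tfrac14-\theta(1-\theta)e\big)\ge0 .
\end{align*}

\emph{Step 5: Case B.} Here $w\le\theta<1/2$. Inequality \eqref{eq:c1} holds because
\begin{gather*}
wp^2-p+c=(1-p)\big(1-w(1+p)\big)\ge0 .
\end{gather*}
If $e\le w$, the left side of \eqref{eq:c2} is at most $1/2\le c$. If $e\ge w$, it equals $1-w/(w+e)$. This is at most $1-w=c$, since $w+e\le1$. Both cases are complete.

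\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}
\emph{Guarantee.} Fix $\delta>0$, put $P_m=\E s_m+\delta$, and choose
\begin{gather*}
z_{k,m}=P_m\big(\theta\,\E a_{k,m}+(1-\theta)o_{k,m}\big).
\end{gather*}
Both the actual and the optimal shares of a task sum to at most one, so $\sum_kz_{k,m}\le P_m$. The nodes other than $k$ request $s_m(1-a_{k,m})$ in total, also when $s_m=0$. Thus \textbf{Proposition~\ref{prop:dev}} applies to each pair $(k,m)$, and \textbf{Lemma~\ref{lem:sum}} yields
\begin{gather*}
W(\mu)+r(\mu)\ge\theta W(\mu)+\sigma W^*-M\delta .
\end{gather*}
Let $\delta\to0$ and rearrange. Since $\sigma/(1-\theta)=\eta$ and $1/(1-\theta)=(\sqrt{17}-1)/2$, this is \eqref{eq:main}.

\emph{Tightness.} Consider the $K$ individual tasks of Game II in \textbf{Section~\ref{sec:g2}}. Each has total request $\eta^2$. On a task $m\ne k$, the utility of node $k$ is concave in its request. Its derivative at the prescribed request is
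\begin{gather*}
v\cdot\frac{K-2}{K-1}\cdot\frac1{\eta^2}-1=0,
\end{gather*}
so the regret there is zero. On task $k$, node $k$ earns zero. By \eqref{eq:br} and \eqref{eq:id2}, its regret there is $(1-\eta)^2=\eta/4$. The welfare on these tasks is $Kv$. Their optimum is $K$, since $v<1$.

Apply \textbf{Lemma~\ref{lem:common}} with $R=\eta/4$. This adds exactly the common task of Game II and gives a CCE of efficiency $(v+V)/(1+V)$. By \eqref{eq:vV} and \eqref{eq:ratio}, this is $\eta+\mathcal O(1/K)$.

\subsection{Proof of Proposition \ref{prop:small}}
\label{app:small}
\emph{Guarantees.} Choose the optimal allocation with all $o_{k,m}\le\beta$. Put $P_m=\E s_m+\delta$, $z_{k,m}=P_mo_{k,m}$, and $Y_m=\beta+s_m/P_m$. Then $d_{k,m}\ge o_{k,m}/Y_m$. Concavity and monotonicity give
\begin{gather*}
\varphi_{k,m}(d_{k,m})\ge\min\{1,1/Y_m\}\,\varphi_{k,m}(o_{k,m}).
\end{gather*}
For $y>0$ we have $\min\{1,1/y\}\ge1-y/4$. Since $\E Y_m\le1+\beta$, the factor on the right has mean at least $(3-\beta)/4$. For a deterministic profile, it is at least $1/(1+\beta)$. Both guarantees follow from \textbf{Lemma~\ref{lem:sum}} as $\delta\to0$.

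\emph{Tightness.} Take two groups of $n\ge\max\{2,1/\beta\}$ nodes and two tasks. A node in group $j$ has reward $\min\{na,1\}$ on task $j$ and no reward on the other task. It requests nothing on task $j$. According to a fair coin, either every node requests $1/2$ on its other task, or nobody requests anything.

The welfare is zero and the optimum is $2n$. On its own task, a node's fixed request $z$ earns at most
\begin{gather*}
\frac12+\frac12\cdot\frac{nz}{n/2}-z=\frac12 .
\end{gather*}
On the other task, its regret is $1/4$. Apply \textbf{Lemma~\ref{lem:common}} with $K=2n$ and $R=3/4$. All rewards remain $\beta$-small. The resulting CCE has efficiency $V/(V+1)$, where $V=3(2n-1)/(2n-3)$. This tends to $3/4$ as $n\to\infty$.

\subsection{Proof of Proposition \ref{prop:sub}}
\label{app:sub}
\emph{Guarantee.} We repeat the argument of \cite[Lemma 7]{cst} to include the regret term. Let $\bs s'$ be an independent copy of $\bs s$, and put $z_{k,m}=o_{k,m}(s_m'+\delta)$. Then
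\begin{gather*}
d_{k,m}\ge o_{k,m}\xi_m,\qquad\xi_m=\frac{s_m'+\delta}{s_m+s_m'+2\delta}.
\end{gather*}
The vectors $\bs\xi$ and $\bs1-\bs\xi$ have the same law. Subadditivity therefore gives $\E\Phi_k(\bs d_k)\ge\Phi_k(\bs o_k)/2$. Apply \textbf{Lemma~\ref{lem:sum}} and let $\delta\to0$.

\emph{Tightness.} Start with two nodes and two tasks. Node $k$ has reward $a$ on task $k$ and no reward on the other task. It requests nothing on task $k$ and $1/4$ on the other. The welfare is $0$ and the optimum is $2$. By \eqref{eq:br}, each regret is $1/4+1/4=1/2$.

For $L\ge4$ and $\bs b\in\mathbb R_+^L$, define
\begin{gather*}
F(\bs b)=\min\Big\{\sum_lb_l,\ 1+\min_lb_l,\ 2\Big\}.
\end{gather*}
This is a continuous, concave, nondecreasing analogue of a reward used in \cite{cst}. It is also subadditive. If $F(\bs b)=\sum_lb_l$, then $F(\bs b+\bs b')\le F(\bs b')+F(\bs b)$, because $F$ is $1$-Lipschitz in the $\ell_1$ norm. The same applies with $\bs b$ and $\bs b'$ exchanged. In the remaining case, $F(\bs b)$ and $F(\bs b')$ are both at least $1$, while $F\le2$.

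Add $L$ tasks, and give each node the additional reward $VF(2\bs a)$ for its shares $\bs a$ of them, where $V=L/(2(L-3))$. The total rewards are concave and subadditive. Choose one new task uniformly at random. Both nodes request $2V/L$ on it and $V/L^2$ on each other new task.

On the new tasks, each node receives the maximal reward $2V$ at a cost of at most $3V/L$. For a fixed request vector $\bs z$, bound the smallest share by the share of the chosen task. Its expected utility is then at most
\begin{gather*}
V+\frac{2V}L\sum_l\frac{z_l}{2V/L}-\sum_lz_l=V .
\end{gather*}
The regret on the new tasks is thus at most $-V(1-3/L)=-1/2$, so the combined play is a CCE. Its efficiency is $4V/(4V+2)$, which tends to $1/2$ as $L\to\infty$.

\subsection{Proof of Proposition \ref{prop:gen}}
\label{app:gen}
\emph{Guarantee.} Let $S=\sum_ms_m$ and $Q=\E S$. For $\zeta>0$, choose $\bs z_k=\zeta\bs o_k$. Then $\bs d_k\ge\frac\zeta{\zeta+S}\bs o_k$. Concavity, monotonicity, and Jensen's inequality give
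\begin{gather*}
\E\Phi_k(\bs d_k)\ge\frac\zeta{\zeta+Q}\,\Phi_k(\bs o_k).
\end{gather*}
By \textbf{Lemma~\ref{lem:sum}},
\begin{gather*}
W(\mu)+r(\mu)\ge Q+\sup_{\zeta>0}\Big\{\frac{\zeta W^*}{\zeta+Q}-M\zeta\Big\}.
\end{gather*}
The supremum is nonnegative, so \eqref{eq:gen} holds if $MQ>W^*$. Otherwise, by \eqref{eq:br} and the Cauchy--Schwarz inequality, the right side is
\begin{gather*}
Q+\big(\sqrt{W^*}-\sqrt{MQ}\big)^2\ge\frac{W^*}{M+1}.
\end{gather*}

\emph{Tightness.} For a small $\delta>0$, put
\begin{gather*}
\alpha=\frac1{M^2},\qquad y=\frac M{(M+1)^2},\\
h=\frac y{1-\alpha},\qquad v=h+(M-1)\delta .
\end{gather*}
Node 1 has reward $\min_ma_{1,m}$. Nodes $k=2,3$ have reward $v\min_ma_{k,m}$. Choose one task uniformly at random. The total request is $h$ on that task and $\delta$ on each other task. On every task, node 1 contributes the fraction $\alpha$ of the total, and each other node contributes $(1-\alpha)/2$.

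Nodes 2 and 3 have utility zero. For a fixed request vector $\bs z$, bound the smallest share by the share of the chosen task. The expected utility of either node is then at most
\begin{gather*}
\frac vM\sum_m\frac{z_m}{h(1+\alpha)/2}-\sum_mz_m .
\end{gather*}
This is nonpositive for small $\delta$, because $M(1+\alpha)/2>1$.

Node 1 has utility $\alpha(1-v)$. By \eqref{eq:br}, any fixed request vector gives it at most
\begin{gather*}
\frac1M\sum_m\Big(\frac{z_m}{z_m+y}-Mz_m\Big)\le\big(1-\sqrt{My}\big)^2=\frac1{(M+1)^2}.
\end{gather*}
Since $h\le\frac43y<\frac{2M+1}{(M+1)^2}$, we have $\alpha(1-h)>(M+1)^{-2}$. The play is therefore a CCE for small $\delta$.

Giving every task to node 1 shows that $W^*\ge1$. As $\delta\to0$, the welfare $\alpha+(1-\alpha)v$ tends to
\begin{gather*}
\alpha+y=\frac1{M+1}+\frac{2M+1}{M^2(M+1)^2}\le\frac1{M+1}+\frac2{M^3}.
\end{gather*}

\end{document}
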